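# Optimal Regret in Decentralized Contextual Matching Markets without a Spectral Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized matching market of Parikh, Basu, Ghosh and Sankararaman, in which $N$ agents with $d$-dimensional linear rewards compete for arms while the market moves among $E$ latent environments. Assuming a spectral lower bound $\kappa$ on features of norm at most $L$, they obtain regret $O(d^2L^2\log T/(\kappa\Delta^2)+EN^2)$, where $\Delta$ is the minimum reward gap. They leave the removal of that assumption open. We remove it and determine the optimal rate: for features in the unit ball and large $T$, the minimax regret is of order
$$\min\Big\{Nd\log\tfrac1\Delta,\;\; d\log\tfrac1\Delta+EN\Big\}\,\frac{\log T}{\Delta^2}.$$
With few environments, the dimension and the number of agents therefore enter additively, and two shared bits per round suffice to achieve this. When the spectral assumption holds, we improve the coefficient of $\log T$ by a factor of order at least $d$, and show that the new coefficient is optimal when there are many environments.

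## 1 Introduction

Two-sided markets assign workers to tasks, students to schools and drivers to riders. When all participants know their preferences, the deferred acceptance procedure of Gale and Shapley (1962) finds the stable matching that is best for the proposing side. On online platforms the proposers, called agents, usually have to learn their preferences over the other side, called arms, from noisy rewards. Learning is then costly for everyone, since an agent who tries an arm may push another agent off it.

Parikh et al. (2024) introduced a contextual version of this problem. Mean rewards are linear in time-varying features, and in each round one of $E$ latent environments fixes the rankings on both sides. An agent has to learn its rankings and also recognize the active environment. Their main result, Theorem 3 of their paper, bounds the regret of agent $i$ by
$$\Big(\frac{64d^2L^2\log T}{\kappa\Delta^2}+EN^2+\frac{Nd\pi^2}{3}\Big)\mu_{i,\max}.\tag{1}$$
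It requires the arms to split into groups of $d$ whose features span $\mathbb R^d$, with smallest eigenvalue at least $\kappa$ at all times.

*Motivating example:* Suppose that translation jobs appear on a crowdsourcing platform only in certain weeks. In the other weeks the corresponding feature vanishes on every arm, so $\kappa=0$ and (1) gives no guarantee. A natural repair is to let the whole market explore whenever some worker meets an unfamiliar feature direction. Each worker then pays for the $d$ directions of all $N$ workers. We show that this product is necessary when there are many environments, and can be replaced by a sum when there are few.

### 1.1 Our Contribution

Write $\chi=L^2/\kappa$ and $\Lambda=\log(1+L^2/\Delta^2)$.

*Algorithms:* Targeted Exploration Gale-Shapley (TE-GS, Section 3) uses one shared flag, as the algorithm behind (1) does. Label-and-Reserve Gale-Shapley (LR-GS, Section 4) uses two flags and a common random seed. In LR-GS a single agent pays the statistical cost of recognizing the environment, and the others learn to predict its answer from one hashed bit per round. Random reservation of arms makes each agent bear the *average* of the agents' exploration times in place of their sum.

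*Theoretical Guarantees:* The table gives the coefficient of $\log T/\Delta^2$, up to absolute constants. None of the bounds depends on the number of arms.

| Result | Spectral assumption | Coefficient |
|---|---|---|
| Parikh et al. (2024) | needed | $d^2\chi$ |
| Theorem 3(b) | needed | $Nd\log(1+\chi/N)+d\chi\Delta^2$, at most $2d\chi$ |
| Theorem 3(a) | not needed | $Nd\Lambda$ |
| Theorem 4 | not needed | $d\Lambda+EN$ |

*Lower Bound:* Theorem 5 holds even for centralized algorithms. For $L=1$ it shows that, without the spectral assumption, the smaller of the last two rows is optimal for all $N\ge3$, $d\ge2$ and $E\ge2$. It also shows that Theorem 3 has the best possible coefficient among bounds that do not depend on $E$.

### 1.2 Related Work

*Contextual Bandits:* We use the confidence sets of Abbasi-Yadkori et al. (2011). Sampling only where confidence intervals are wide is an established idea (Auer, 2002; Li et al., 2011). Such samples are counted by a known form of the elliptical potential lemma (Lattimore and Szepesvári, 2020, Exercise 19.3; Gales et al., 2022). Li et al. (2019) used contexts of geometrically growing length to obtain logarithmic factors in lower bounds.

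*Markets and Bandits:* Liu et al. (2020) formalized stable regret. Kong and Li (2023) obtained $O(K\log T/\Delta^2)$ in static markets with $K$ arms by exploring and then running Gale-Shapley. Sankararaman et al. (2021) proved a lower bound by charging the exploration of highly ranked agents to a lowly ranked one, and our lower bound builds on this mechanism. Li et al. (2022) study a centralized contextual market.

The closest later work is by Lin et al. (2026), whose main algorithms are centralized and who also discuss a decentralized extension. For stochastic contexts they obtain $O(\log^2T/\Delta^2)$ regret without a spectral assumption, under a distributional notion of gap. The exploration count in their proof is of order $Nd^2\log^2T/\Delta^2$. They explore arms with wide intervals and shrink a guess of the gap geometrically, and we use both devices. Theorem 3(a) is a sharper, decentralized form of that approach. Our main new results are Theorems 3(b), 4 and 5.

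*Coordination:* Leaders and communication phases are common in multiplayer bandits (Boursier and Perchet, 2019; Wang et al., 2020). Our label prediction combines the halving algorithm (Littlestone, 1988) with the public-coin equality test (Kushilevitz and Nisan, 1997).

### 1.3 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Logarithms are natural unless a base is shown. The constants $C,c>0$ and those hidden in $O(\cdot)$ are absolute. Appendix A lists the notation used in the proofs.

## 2 Problem Setup

### 2.1 Contextual Matching Market

There are $N\ge2$ agents, $K\ge N$ arms and $T\ge2$ rounds. In round $t$, agent $i$ sees its own features $x_{ij}(t)\in\mathbb R^d$, $j\in[K]$, and proposes to one arm. Each arm accepts the proposer it ranks highest. If arm $j$ accepts agent $i$, the agent receives
$$r_i(t)=\mu_{ij}(t)+\eta_i(t),\qquad \mu_{ij}(t)=\langle x_{ij}(t),\theta_i\rangle ,$$
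where $\theta_i$ is unknown and the noise variables are independent, centered and 1-subgaussian. A rejected agent learns of its rejection and receives zero.

The features form an arbitrary sequence, fixed in advance and revealed online. We use the normalization
$$\|\theta_i\|\le1,\qquad \|x_{ij}(t)\|\le L\ \text{ with } L\ge1,\qquad \mu_{ij}(t)\in[0,1].$$

Agents share an information board, which we use only through *flags*. Before proposing, each agent writes one bit to a flag, and all agents read the AND of these bits.

### 2.2 Environment and Regret

An environment $e$ specifies a strict ranking of the arms for each agent and of the agents for each arm. The active environments $e(t)$ form an arbitrary fixed sequence with at most $E$ distinct values, which the agents do not observe. The means $\mu_{ij}(t)$ are ordered according to agent $i$'s ranking in $e(t)$. Let $\rho_i^e$ be the ordered list of agent $i$'s top $N$ arms in $e$. We keep the identifiability condition of Parikh et al.

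**Assumption 1 (Environment Structure).** If $e\ne e'$, then $\rho_i^e\neq\rho_i^{e'}$ for every agent $i$.

Let $m_i^*(e)$ be agent $i$'s partner in the agent-optimal stable matching of $e$, and let $m_i(t)$ be its match in round $t$. Being unmatched has mean zero. The regret is
$$\mathbb E[R_T^{(i)}]=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i^*(e(t))}(t)-\mu_{i,m_i(t)}(t)\big).$$
A round is *costly* for agent $i$ if its term in this sum is positive. Each term is at most $\mu_{i,\max}=\max_t\mu_{i,m_i^*(e(t))}(t)$. We prove our upper bounds by bounding the expected number of costly rounds.

*Minimum Gap:* Let $\Delta>0$ be such that, for every agent and round, the top $\min\{N+1,K\}$ means are pairwise at least $\Delta$ apart. One may take the $\Delta_{\min}$ of Parikh et al. Necessarily $\Delta\le1/(N-1)$.

Our algorithms do not know $\Delta$, $E$ or $\kappa$. They do use $T$. Restarting on horizons $2^{2^k}$ removes this requirement (Besson and Kaufmann, 2018). That multiplies the $\log T$ terms by a constant and the remaining terms by $O(\log\log T)$.

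## 3 Contextual Matching Market Algorithm

Each agent stores some of its observations $(x,r)$. With $\lambda=d+\log(NT)$, agent $i$ computes from its stored samples
$$V_i=\lambda I+\sum xx^\top,\qquad \hat\theta_i=V_i^{-1}\sum rx,\qquad \beta_i^2=6\lambda+2\log\det(V_i/\lambda).$$
The estimate and the *width* of arm $j$ are
$$\hat\mu_{ij}(t)=\langle x_{ij}(t),\hat\theta_i\rangle,\qquad w_{ij}(t)=\beta_i\|x_{ij}(t)\|_{V_i^{-1}}.$$
The agent *certifies* a list $\sigma=(\sigma[1],\dots,\sigma[N])$ of distinct arms if
$$\hat\mu_{i,\sigma[k]}(t)-w_{i,\sigma[k]}(t)>\hat\mu_{ij}(t)+w_{ij}(t)\qquad\text{for all }k\le N\text{ and }j\notin\{\sigma[1],\dots,\sigma[k]\}.$$

Following Parikh et al., an agent keeps one Gale-Shapley pointer per certified list. The exploration rule is different. A failure to certify triggers a single round of exploration, and these rounds alternate between uniform sampling and sampling of the widest arms.

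**Algorithm 1: TE-GS (at agent $i$).** All pointers $s_\sigma$ start at 1, and the exploration counter $k$ starts at 0. In each round:

1. Write 1 to the flag if some list $\sigma$ is certified, and 0 otherwise.
2. If the flag reads 1, propose to $\sigma[s_\sigma]$. If rejected, set $s_\sigma\leftarrow\min\{s_\sigma+1,N\}$.
3. If the flag reads 0, this is an *exploration round*. Increase $k$ by one.
   - If $k$ is even and agent $i$ wrote 0, propose to an arm of largest width.
   - Otherwise, propose to a uniformly random arm.
   - If accepted, store the sample.

### 3.1 Regret Analysis

The spectral assumption of Parikh et al. is used only in part (b) below.

**Assumption 2 (Full Rank Feature Vectors).** We have $K\ge d$. For each agent $i$ there are $\lfloor K/d\rfloor$ disjoint groups of $d$ arms such that every group $G$ and all times $(t_j)_{j\in G}$ satisfy $\sum_{j\in G}x_{ij}(t_j)x_{ij}(t_j)^\top\succeq\kappa I$.

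Taking traces shows that $\chi=L^2/\kappa\ge1$.

**Theorem 3.** *Suppose Assumption 1 holds and all agents run TE-GS.*

*(a) Every agent $i$ satisfies*
$$\mathbb E[R_T^{(i)}]\le\Big(C\,\frac{Nd\Lambda}{\Delta^2}\,(\log T+d\Lambda)+E(N-1)\Big)\mu_{i,\max}.$$

*(b) If Assumption 2 holds with $\kappa>0$, then also*
$$\mathbb E[R_T^{(i)}]\le\Big(C\Big(\frac{Nd\log(1+\chi/N)}{\Delta^2}+d\chi\Big)(\log T+d\Lambda)+E(N-1)\Big)\mu_{i,\max}.$$

**Remark on Regret Scaling:** Since $N\log(1+\chi/N)\le\chi$, the coefficient of $\log T$ in (b) is $O(d\chi/\Delta^2)$, against $d^2\chi/\Delta^2$ in (1). The whole of bound (b) is at most a constant multiple of (1) once $T\ge L/\Delta$. The coordination cost falls from $EN^2$ to $E(N-1)$, because during deferred acceptance an agent loses only when it is itself rejected. The proof is in Appendix B.

## 4 Improved Algorithm with Shared Labels and Random Reservations

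The product $Nd$ in Theorem 3(a) has two causes. Every agent may stop the market in order to recognize the environment, and every agent may stop it in order to learn a ranking. LR-GS removes both.

The algorithm runs in epochs. Each epoch has a guess $\varepsilon$ of the gap, starting from $\varepsilon=1/(N-1)$. When an agent *aborts* the epoch, $\varepsilon$ is halved and all other state is erased. The parameters of an epoch are
$$\alpha=\frac\varepsilon{16},\qquad \omega=\Big(\frac{\varepsilon}{4L}\Big)^d,\qquad M=\Big\lceil5N\log\frac{NT}{\omega}\Big\rceil,\qquad n=\Big\lceil\frac{96N\log(NT)}{\alpha^2}+\frac M\alpha\Big\rceil .$$
The set of *wide* arms of agent $i$ is $W_i=\{j:w_{ij}(t)>\alpha\}$. In each round the common seed supplies, independently and uniformly at random:

- a hash function $h_t:[T]\to\{0,1\}$;
- an *owner* $o_t(j)\in[N]$ for every arm $j$;
- a *spare arm* $z_t\in[K]$.

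Each round is a meeting round, a leader round or a market round, as specified in Algorithm 2.

*Labels:* Agent 1 is the *leader* and the others are *followers*. The leader numbers the lists that it certifies in the market rounds of the epoch as $1,2,\dots$, in order of first appearance. The number $a_1$ of its current list is its *label*.

For a follower $i$, any vector $\theta$ produces labels in the same way, using the top-$N$ lists of the values $\langle x_{ij}(t),\theta\rangle$ with ties broken by index. We call these $\theta$-labels. The follower keeps a set $\Theta_i$ of candidates, initially the ball of radius 2 about the origin. Its label $a_i$ is the $\theta$-label of the current round that has the largest volume in $\Theta_i$.

*Reservations:* For each label $a$, all agents keep the same set $\mathcal A_a$ of *learners*, initially $[N]$. An arm $j$ is *reserved* for label $a$ if $\mathcal A_a\ne\emptyset$ and either $j=z_t$ or $o_t(j)\in\mathcal A_a$.

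*Batches:* A learner *probes* arm $j$ if it is accepted by $j$ and $j\neq z_t$. A learner with $|W_i|\le N$ records the vector $y(t)\in\mathbb R^K$ given by
$$y_j(t)=\begin{cases}\hat\mu_{ij}(t),&j\notin W_i,\\[2pt] r_i(t)\,\mathbf 1\{i\text{ probes }j\}/p(|W_i|),&j\in W_i,\end{cases}\qquad p(k)=\Big(1-\frac1K\Big)\frac{1-(1-1/N)^k}{k}.\tag{2}$$
Narrow arms are thus estimated through the linear model, and wide arms by importance weighting. The vectors that an agent records under one label form a *batch*.

**Algorithm 2: LR-GS (one round at agent $i$, outside an ongoing meeting).**

1. If $i=1$, $W_1=\emptyset$ and no list is certified, queue the message "abort".
2. Write to the two flags. An agent with a queued message writes $(0,0)$. Otherwise a follower writes $(1,1)$, and the leader writes $(0,1)$ if $W_1\ne\emptyset$ and $(1,h_t(a_1))$ if $W_1=\emptyset$.
3. **Meeting**, if the flags read $(0,0)$. Over the next $N\lceil\log_2(T+2)\rceil$ rounds, the agents take turns to spell out their messages ("none", "abort" or "done $a$") on the first flag, while the others write 1. Proposals are arbitrary. If any message is "abort", a new epoch starts. Otherwise each sender of "done $a$" is removed from $\mathcal A_a$.
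4. **Leader round**, if the flags read $(0,1)$. The leader proposes to a wide arm and stores the sample if accepted. Followers propose uniformly at random.
5. **Market round**, if the flags read $(1,h)$. A follower first computes $a_i$, and then deletes from $\Theta_i$ every $\theta$ whose current label does not hash to $h$. If less than a fraction $\omega$ of the initial volume remains, it queues "abort". Every agent then sets $a=a_i$ and acts as follows.
   - *If $i\in\mathcal A_a$:* propose to a uniformly random arm of $W_i$ owned by $i$, or to $z_t$ if there is none. Store the sample if it is a probe. If $|W_i|\le N$, add (2) to the batch of $a$. When that batch has $n$ vectors, average them. If each of the $N$ largest averages exceeds the next one, where there is one, by more than $6\alpha$, adopt these $N$ arms in order as $\sigma_{i,a}$, set $s_{i,a}=1$ and queue "done $a$". Otherwise queue "abort".
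   - *If $i\notin\mathcal A_a$:* let $g=\sigma_{i,a}[s_{i,a}]$. If $g$ is reserved for $a$, propose to $z_t$. Otherwise propose to $g$, and *count* the rejection if one occurs. After $M+1$ counted rejections at the current position, set $s_{i,a}\leftarrow\min\{s_{i,a}+1,N\}$.

An agent that has queued both messages sends "abort".

### 4.1 Improved Regret with LR-GS

*Label Prediction:* When a follower's label differs from the leader's, it deletes a quarter of its candidates in expectation. Wrong labels therefore occur in at most $M$ rounds with high probability, and $M$ depends only logarithmically on the gap. The batch length and the rejection threshold are chosen so that $M$ wrong rounds do no lasting harm.

*Rank Discovery:* A learner with more than $N$ wide arms probes one with constant probability, and the total number of probes is limited by the dimension. A learner with at most $N$ wide arms adds to a batch, and it needs only one batch per environment. These two costs add.

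*Cost to Other Agents:* An agent that has finished learning gives up its arm with probability at most $2|\mathcal A_a|/N$. Summed over time, this is at most twice the average learning time of an agent.

**Theorem 4.** *Suppose Assumption 1 holds and all agents run LR-GS. Then every agent $i$ satisfies*
$$\mathbb E[R_T^{(i)}]\le C\,\frac{d\Lambda+EN}{\Delta^2}\,(\log T+d\Lambda)\,\mu_{i,\max}.$$

The proof is in Appendix C. TE-GS runs in polynomial time, but we make no such claim for the volume computation in LR-GS. That computation is unnecessary if the leader may write its whole label on the board.

## 5 Regret Lower Bound

The next result applies even to a central planner that sees all past rewards and all current features, and knows the arms' preferences. The case $\kappa=0$ means that no spectral assumption is imposed.

**Theorem 5.** *Let $L=1$, $N\ge3$, $d\ge2$, $E\ge2$, $0<\Delta\le1/(64N)$ and $0\le\kappa\le1/400$. Put*
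$$\Gamma=d\log\Big(1+\frac{1}{N\max\{\kappa,\Delta^2\}}\Big).$$
*There is $T_0$, depending only on these parameters, such that the following holds for every $T\ge T_0$ and every algorithm. Some instance with $K=d(2N+E)$ arms and gap at least $\Delta$ satisfies Assumptions 1 and 2 and has*
$$\max_i\mathbb E[R_T^{(i)}]\ge c\,\min\{N\Gamma,\ \Gamma+EN\}\,\frac{\log T}{\Delta^2}.$$

**Corollary 6.** *Take parameters as in Theorem 5, and let $R^*_T$ be the minimax value of $\max_i\mathbb E[R^{(i)}_T]$, with $K$ unrestricted. For all large $T$, up to absolute constant factors:*

*(i) without Assumption 2, $\;R_T^*\asymp\min\{Nd\Lambda,\ d\Lambda+EN\}\log T/\Delta^2$;*

*(ii) with Assumption 2 and $E\ge\Gamma$, $\;R^*_T\asymp N\Gamma\log T/\Delta^2$.*

*Both statements hold for centralized algorithms, and for decentralized algorithms with two flags and a common seed.*

The proofs are in Appendix D.

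## 6 Conclusion and Future Work

Logarithmic regret in decentralized contextual matching markets needs no spectral assumption. The number of environments decides whether the dimension and the number of agents multiply or add in the optimal rate.

Several questions remain open. Under Assumption 2 with $E<\Gamma$, we only locate the optimal coefficient between $\Gamma+EN$ and $\min\{N\Gamma,d\Lambda+EN\}$, up to constants. We do not know whether the rate of Theorem 4 can be reached in polynomial time with a constant number of flags. Finally, we have worked with the uniform gap, and have not treated the refined gaps in Theorem 5 of Parikh et al.

## A Notations

For $0<\varepsilon\le1/(N-1)$ we use the following quantities. The subscript is dropped when $\varepsilon=\Delta$.

| Notation | Meaning |
|---|---|
| $\lambda$ | $d+\log(NT)$ |
| $\Lambda_\varepsilon$ | $\log(1+L^2/\varepsilon^2)$ |
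| $H_\varepsilon$ | $\lambda+d\Lambda_\varepsilon$ |
| $Q_\varepsilon$ | $d\Lambda_\varepsilon H_\varepsilon/\varepsilon^2$ |
| $\mathbb E_t$ | expectation given all randomness of rounds before $t$ |

Since $\varepsilon\le1\le L$ and $N\le1+1/\varepsilon$, we have
$$\Lambda_\varepsilon\ge\log2,\qquad N\le\min\{2/\varepsilon,\ e^{\Lambda_\varepsilon}\},\qquad H_\varepsilon\le\log T+4d\Lambda_\varepsilon.\tag{3}$$

## B Proof of Theorem 3

**Proof Sketch:** An agent that cannot certify a list has an arm of width at least $\Delta/4$. In an even exploration round, some such arm is sampled with constant probability. Each agent can collect only a limited number of these samples, and fewer still once the odd rounds have enlarged $V_i$ in every direction. Outside exploration, an agent loses only when it is rejected.

### B.1 Concentration Bounds

We use two known results.

**Lemma 7** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let the vectors $x_k$ be predictable, and let $r_k=\langle x_k,\theta\rangle+\eta_k$ with $\|\theta\|\le1$ and $\eta_k$ conditionally 1-subgaussian. With probability at least $1-\delta$, at all times the matrix $V=\lambda I+\sum x_kx_k^\top$ and the estimate $\hat\theta=V^{-1}\sum r_kx_k$ satisfy*
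$$\|\hat\theta-\theta\|_V\le\sqrt{\log\det(V/\lambda)+2\log(1/\delta)}+\sqrt\lambda .$$

**Lemma 8** (Tropp, 2011, matrix Chernoff bound for adapted sequences, at relative deviation $1/2$). *Let $X_t$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq X_t\preceq RI$. For every $u>0$,*
$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_tX_t\big)\le u/2\ \text{ and }\ \lambda_{\min}\big(\sum_t\mathbb E_tX_t\big)\ge u\Big)\le d\,e^{-u/(8R)}.$$

### B.2 Good Event Construction

Let $\mathcal G_0$ be the event that $|\hat\mu_{ij}(t)-\mu_{ij}(t)|\le w_{ij}(t)$ for all $i,j,t$. Whether a sample is stored does not depend on its noise, so Lemma 7 applies to each agent with $\delta=1/(NT)$. The square of its right-hand side is at most $\beta_i^2$. Cauchy-Schwarz and a union bound give $\mathbb P(\mathcal G_0)\ge1-1/T$.

### B.3 Intermediate Lemmas

**Lemma 9.** *On $\mathcal G_0$, a list certified by agent $i$ in round $t$ equals $\rho_i^{e(t)}$. If all the agent's widths are below $\Delta/4$, this list is certified.*

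*Proof.* The confidence intervals contain the means, which gives the first claim. For the second, each of the top $N$ arms exceeds every lower arm by at least $\Delta$, while each interval endpoint is less than $\Delta/2$ from its mean. ∎

The next lemma is the elliptical potential count cited in Section 1.2, in the form we need.

**Lemma 10.** *Suppose $V_i\succeq\nu I$ at some time. Let $0<\gamma\le1$ and $A=L^2/(\nu\gamma)$. Let $k$ be the number of samples stored afterwards that satisfy $\|x\|^2_{V_i^{-1}}\ge\gamma$ when taken. Then $k=0$ if $A<1$, and $k\le(4d/\gamma)\log(2A)$ otherwise.*

*Proof.* We always have $\|x\|^2_{V_i^{-1}}\le L^2/\nu$, which settles the case $A<1$.

Let $A\ge1$. Start from $U=\nu I$ and add $xx^\top$ for the counted samples only. Then $U\preceq V_i$ throughout, so each addition multiplies $\det U$ by at least $1+\gamma$. Put $y=k\gamma/d$. Bounding the determinant by the trace gives $(1+\gamma)^k\le(1+Ay)^d$. Since $\log(1+\gamma)\ge\gamma/2$,
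$$y/2\le\log A+\log(1+y)\le\log(2A)+y/4 .$$
Hence $y\le4\log(2A)$. ∎

**Lemma 11.** *There are absolute constants $C_0\ge2^{11}$ and $C_1\ge1$ such that the following holds for every $\varepsilon\le1/(N-1)$. As long as agent $i$ has at most $20C_0NQ_\varepsilon$ stored samples, we have $\beta_i^2\le C_1H_\varepsilon$, and at most $C_0Q_\varepsilon$ of these samples had width at least $\varepsilon/16$ when taken.*

*Proof.* For $u\ge1$ put $b=8+2\log(1+u)$, and suppose that at most $uNQ_\varepsilon$ samples are stored. Each of $N$, $\Lambda_\varepsilon$, $H_\varepsilon/\lambda$ and $L^2/\varepsilon^2$ is at most $e^{\Lambda_\varepsilon}$. Therefore
$$\log\det(V_i/\lambda)\le d\log\Big(1+\frac{uNQ_\varepsilon L^2}{d\lambda}\Big)\le d\log(1+u)+4d\Lambda_\varepsilon ,$$
and so $\beta_i^2\le bH_\varepsilon$.

A sample of width at least $\varepsilon/16$ then has $\|x\|^2_{V_i^{-1}}\ge\varepsilon^2/(256bH_\varepsilon)$. By Lemma 10 with $\nu=\lambda$, the number of such samples is at most
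$$\frac{1024\,b\,dH_\varepsilon}{\varepsilon^2}\big(\log(512b)+2\Lambda_\varepsilon\big)\le2^{11}b^2Q_\varepsilon .$$
Here we used $b\ge9$, $\log(512b)\le b$ and $\Lambda_\varepsilon\ge\log2$. Fix $u$ so large that $u\ge20\cdot2^{11}b^2$, and take $C_0=2^{11}b^2$ and $C_1=b$. ∎

A proposal of agent $i$ in environment $e$ is *safe* if it goes to $m_i^*(e)$ or to an arm that $i$ prefers to $m_i^*(e)$. A round in which an agent's safe proposal is accepted is not costly for that agent.

**Lemma 12.** *The arm $m_i^*(e)$ belongs to $\rho_i^e$. If it receives only safe proposals in a round of environment $e$, it does not reject agent $i$.*

*Proof.* Since $K\ge N$, a stable matching matches every agent. Each arm that $i$ prefers to its partner is matched to another agent, so there are at most $N-1$ such arms.

Suppose $j=m_i^*(e)$ rejects $i$ in favor of $k$. Since $j\ne m_k^*(e)$ and $k$'s proposal is safe, $k$ strictly prefers $j$ to its own partner. Then $(k,j)$ blocks the stable matching, a contradiction. ∎

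### B.4 Regret

*Rounds without exploration.* Work on $\mathcal G_0$. By Lemma 9 and Assumption 1, each agent uses exactly one pointer per environment. The pointers start at safe positions, and by Lemma 12 and induction none ever moves past the stable partner. Agent $i$ is thus rejected at most $N-1$ times per environment. At most $E(N-1)$ of these rounds are costly for it.

*Exploration rounds, part (a).* Call an even exploration round *successful* if some agent that wrote 0 is accepted. Fix one agent that wrote 0. With conditional probability at least $(1-1/K)^{N-1}\ge1/3$, no agent proposing at random picks its arm, and then the round is successful. On $\mathcal G_0$, Lemma 9 shows that each successful round stores a sample of width at least $\Delta/4$.

Let $n_1=\lceil7C_0NQ\rceil$, and suppose that $2n_1$ exploration rounds occur. By Lemma 8 in dimension one, outside an event of probability $e^{-n_1/24}\le1/T$, more than $n_1/6>C_0NQ$ of the first $n_1$ even rounds are successful. Up to that time each agent has at most $2n_1\le20C_0NQ$ samples. Lemma 11 then allows at most $C_0NQ$ samples of width at least $\Delta/4$ in total, a contradiction.

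So, with probability at least $1-2/T$, the event $\mathcal G_0$ holds, there are fewer than $2n_1$ exploration rounds, and $\beta_i^2\le C_1H$ throughout. The expected number of costly rounds is at most $2n_1+E(N-1)+2$. Together with (3), this proves (a).

*Exploration rounds, part (b).* Work on the event just described. Put
$$\gamma=\frac{\Delta^2}{16C_1H},\qquad\zeta=\frac\chi N,\qquad n_2=\Big\lceil\frac{36Nd}{\gamma}\log(1+\zeta)+48\,d\chi\log(NdT)\Big\rceil,$$
and suppose that $4n_2$ exploration rounds occur.

In an odd exploration round, agent $i$ is accepted by any given arm with probability at least $1/(3K)$. By Assumption 2, the conditional expectation of the increment of $V_i$ is at least $\frac{\lfloor K/d\rfloor\kappa}{3K}I\succeq\frac{\kappa}{6d}I$. Apply Lemma 8 with $R=L^2$. Outside an event of probability $Nd\,e^{-n_2/(48d\chi)}\le1/T$, after the first $2n_2$ exploration rounds every agent has
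$$V_i\succeq\nu I,\qquad\nu=\frac{n_2\kappa}{12d}.$$

Outside a further event of probability $e^{-n_2/24}\le1/T$, the next $2n_2$ exploration rounds contain more than $n_2/6$ successful ones. Each of these stores a sample with $\|x\|^2_{V_i^{-1}}\ge\gamma$.

Put $y=n_2\gamma/(Nd)$, so that $y\ge36\log(1+\zeta)$. In Lemma 10 we have $A=12\zeta/y$. Some sample is counted, so $A\ge1$, which gives $12\zeta\ge36\log(1+\zeta)$. This forces $\zeta>1$, hence $y>24$ and $2A<\zeta$. Summing Lemma 10 over the agents gives $n_2/6\le(4Nd/\gamma)\log\zeta$. That is, $y\le24\log\zeta$, a contradiction.

The expected number of costly rounds is therefore at most $4n_2+E(N-1)+4$. Since $\log(NdT)\le H$, part (b) follows from (3). ∎

## C Proof of Theorem 4

**Proof Sketch:** We analyze one epoch, conditionally on the history at its start. Whatever the guess $\varepsilon$, the adopted rankings are correct and the epoch has $O(Q_\varepsilon+ENH_\varepsilon/\varepsilon^2)$ costly rounds in expectation. If $\varepsilon\le\Delta$, then with high probability the epoch is never aborted.

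The type of round $t$, the sets $W_i$ and $\mathcal A_a$, the pointers and the labels $a_i$ are all determined before the randomness of round $t$ is drawn. A market round is *clean* if $a_1=\dots=a_N$.

### C.1 Good Event Construction

**Lemma 13.** *Consider a learner $i$ in a market round, with $|W_i|=k\ge1$. It probes a given wide arm with conditional probability at most $p(k)$, with equality if the round is clean. Moreover, $p(k)\ge1/(4N)$ for $k\le N$, and $k\,p(k)\ge1/4$ for $k>N$.*

*Proof.* The learner owns some wide arm with probability $1-(1-1/N)^k$. By symmetry and the independence of $z_t$, the probability that it proposes to a given $j\in W_i$ and $j\neq z_t$ is $p(k)$. In a clean round nobody else then proposes to $j$. Other learners use only their own arms or $z_t$, and the remaining agents avoid reserved arms other than $z_t$.

The two inequalities follow from $K\ge2$ and $1-(1-1/N)^k\ge1-e^{-k/N}\ge\frac12\min\{k/N,1\}$. ∎

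**Lemma 14.** *With probability at least $1-1/T$, at most $M$ market rounds of the epoch are not clean.*

*Proof.* Fix a follower $i$. Let $u_t$ be the fraction of the initial volume left in $\Theta_i$ after round $t$. Let $k_t$ count the market rounds so far in which $a_i\ne a_1$.

In such a round, the candidates with label $a_1$ make up a fraction $f\le1/2$ of $\Theta_i$, because $a_i$ has the largest volume. Every other candidate survives the hash with probability $1/2$. Hence $\mathbb E_tu_t=\frac{1+f}2u_{t-1}\le\frac34u_{t-1}$. In all other rounds $u_t\le u_{t-1}$.

Thus $u_t(4/3)^{k_t}$ is a nonnegative supermartingale starting at 1. By Ville's inequality it stays below $NT$ with probability at least $1-1/(NT)$. A market round can take place only if $u_{t-1}\ge\omega$, so on this event
$$k_t\le1+\frac{\log(NT/\omega)}{\log(4/3)}\le5\log\frac{NT}\omega .$$
A union bound over the followers finishes the proof. ∎

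**Lemma 15.** *With probability at least $1-2/T$, every agent $i$, every completed batch of $i$ and every arm $j$ satisfy*
$$\Big|\sum_{t\text{ in the batch}:\ j\in W_i(t)}\big(y_j(t)-\mathbb E_ty_j(t)\big)\Big|\le n\alpha .$$

*Proof.* Consider one term. Write $\mu=\mu_{ij}(t)$ and $p=p(|W_i|)$, and let $p'\le p$ be the conditional probability of probing $j$. Then $\mathbb E_ty_j=\mu p'/p$.

For $|s|\le1/(8N)$ put $u=s/p$, so that $|u|\le1/2$ by Lemma 13. The noise is independent of the probing event. Using $e^v\le1+v+v^2$ for $v\le1$, we get
$$\mathbb E_te^{sy_j}\le1+p'\big(e^{u\mu+u^2/2}-1\big)\le1+p'(u\mu+3u^2)\le\exp\big(s\,\mathbb E_ty_j+12Ns^2\big).$$
Take $s=\pm\alpha/(24N)$ in the resulting exponential supermartingale. A sum of at most $n$ predictably selected centered terms then exceeds $n\alpha$ in absolute value with probability at most $2e^{-n\alpha^2/(48N)}\le2(NT)^{-2}$.

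Every nonempty sum in the statement is specified by the agent, the first round of the batch in which $j$ is wide, and the position of $j$ among the at most $N$ wide arms of that round. For each of these at most $N^2T$ triples, the terms are selected predictably. A union bound completes the proof. ∎

Let $\mathcal G$ be the intersection of $\mathcal G_0$, taken for the samples of this epoch, with the events of Lemmas 14 and 15. Then $\mathbb P(\mathcal G)\ge1-4/T$.

On $\mathcal G$, Lemma 9 and Assumption 1 show that two market rounds have the same leader label exactly when they have the same environment. Write $e_a$ for the environment with leader label $a$.

### C.2 Correctness of Rankings and Pointers

**Lemma 16.** *On $\mathcal G$, every completed batch belongs to a leader label $a$, and every adopted list satisfies $\sigma_{i,a}=\rho_i^{e_a}$. If $\varepsilon\le\Delta$, no agent aborts.*

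*Proof.* A completed batch has $n$ rounds, of which at most $M\le\alpha n$ are not clean. It therefore contains clean rounds, and all of these have leader label $a$ and environment $e_a$. Let $\bar\mu_j$ be the average of $\mu_{ij}(t)$ over these clean rounds. The vector $\bar\mu$ has top-$N$ list $\rho_i^{e_a}$, and each arm in this list exceeds all lower arms by at least $\Delta$.

Put $\tilde\mu_j(t)=\mathbb E_ty_j(t)$ if $j$ is wide in round $t$, and $\tilde\mu_j(t)=\mu_{ij}(t)$ otherwise. By $\mathcal G_0$ and Lemma 15, the batch averages of $y_j$ and $\tilde\mu_j$ differ by at most $2\alpha$. By Lemma 13, $\tilde\mu_j(t)$ lies in $[0,1]$ and equals $\mu_{ij}(t)$ in clean rounds. So the batch average of $\tilde\mu_j$ is within $M/n\le\alpha$ of $\bar\mu_j$. The batch average $\bar y$ thus satisfies
$$|\bar y_j-\bar\mu_j|\le3\alpha\qquad\text{for all }j .$$
A difference in $\bar y$ larger than $6\alpha$ has the correct sign, so an adopted list is correct.

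Now let $\varepsilon\le\Delta$. There are three ways to abort, and none occurs.

- The leader does not abort in step 1, by Lemma 9 and $\alpha<\Delta/4$.
- Every completed batch passes its test, because $\Delta-6\alpha\ge10\alpha$.
- If $\|\theta-\theta_i\|<\Delta/(2L)$, then $\theta$ yields the list $\rho_i^{e(t)}$ in every round. By Assumption 1 its labels equal the leader's, so it is never deleted. These vectors fill a fraction $(\Delta/(4L))^d\ge\omega$ of the initial ball. ∎

**Lemma 17.** *On $\mathcal G$, no pointer $s_{i,a}$ moves past $m_i^*(e_a)$. Each agent has at most $E(N-1)(M+1)$ counted rejections in clean rounds.*

*Proof.* We use induction on time. In a clean round, an unreserved arm receives proposals only from agents following their pointers. These proposals are safe by Lemma 16 and the induction hypothesis.

By Lemma 12, an agent whose pointer is at its stable partner has counted rejections only in rounds that are not clean. There are at most $M$ such rounds, so the pointer stays. Each of the at most $N-1$ earlier positions accounts for at most $M+1$ counted rejections, and there are at most $E$ leader labels. ∎

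### C.3 Characterizing Exploration

Every sample stored by LR-GS has width above $\varepsilon/16$. By Lemma 11, no agent ever stores more than $C_0Q_\varepsilon$ samples in the epoch. This holds on every sample path.

In a leader round, the leader stores a sample with conditional probability at least $(1-1/K)^{N-1}\ge1/3$. Hence
$$\mathbb E[\text{number of leader rounds}]\le3C_0Q_\varepsilon.\tag{4}$$

Let $X_k$ be the number of clean rounds in which agent $k$ is a learner. If $|W_k|>N$ in such a round, the agent stores a sample with probability at least $1/4$, by Lemma 13. If $|W_k|\le N$, the round enters the batch of a leader label, and on $\mathcal G$ this happens at most $En$ times. Charging $T$ rounds outside $\mathcal G$, we obtain
$$\mathbb E X_k\le4C_0Q_\varepsilon+En+4.\tag{5}$$

Let $Z_i$ be the number of clean rounds in which agent $i$ is not a learner and its pointer arm is reserved. In a clean round with label $a$ and $\mathcal A_a\neq\emptyset$, a given arm is reserved with probability at most $|\mathcal A_a|/N+1/K\le2|\mathcal A_a|/N$. No arm is reserved if $\mathcal A_a=\emptyset$. The sum of $|\mathcal A_a|$ over the clean rounds equals $\sum_kX_k$, so
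$$\mathbb EZ_i\le\frac2N\sum_{k=1}^N\mathbb EX_k.\tag{6}$$

### C.4 Regret

On $\mathcal G$, an accepted proposal to the pointer arm in a clean round is not costly, by Lemma 17. Every costly round of agent $i$ is therefore of one of the following kinds.

1. A meeting round. By Lemma 16 there are at most $EN+1$ meetings, which take $O(EN^2\log T)$ rounds.
2. A leader round, counted in (4).
3. A market round that is not clean. There are at most $M$.
4. A clean round counted by $X_i$ or $Z_i$, bounded in (5) and (6).
5. A clean round with a counted rejection. There are at most $EN(M+1)$.

The complement of $\mathcal G$ adds at most 4 to the expectation. We have $M=O(NH_\varepsilon)$, $n=O(NH_\varepsilon/\varepsilon^2)$ and $N\le2/\varepsilon$. The expected number of costly rounds in the epoch is thus
$$O\big(Q_\varepsilon+En+ENM+EN^2\log T\big)=O\Big(\frac{(d\Lambda_\varepsilon+EN)H_\varepsilon}{\varepsilon^2}\Big).\tag{7}$$

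Let $\varepsilon_*$ be the first guess that is at most $\Delta$. The initial guess is at least $\Delta$, so $\varepsilon_*>\Delta/2$. Every guess $\varepsilon\ge\varepsilon_*$ has $\Lambda_\varepsilon\le3\Lambda$ and $H_\varepsilon\le3H$, and the values $\varepsilon^{-2}$ sum to $O(\Delta^{-2})$. By Lemma 16, the epoch with guess $\varepsilon_*$ is aborted with probability at most $4/T$, so all later epochs add at most 4. Summing (7) and using (3) proves the theorem. ∎

## D Proof of Theorem 5

**Proof Sketch:** In a base instance, every agent's stable partner is its favorite arm. Time is divided into blocks, each of which tests one direction of the parameter at one scale. Ruling out a small shift in that direction requires information of order $\log T$. Every informative sample is costly, either to the agent who takes it or to agent $N$.

### D.1 Construction

Let $v_0,\dots,v_{d-1}$ be the standard basis, and put $\tau=10\sqrt{\max\{\kappa,\Delta^2\}}$. Then $10\Delta\le\tau\le1/2$.

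Take integers $1\le D\le d-1$ and $S\ge1$, to be chosen in Section D.3, such that the lengths $\ell_s=4^{s-S}/2$, $s\in[S]$, satisfy $\ell_1\ge\tau$. Let $q=\lfloor(d-1)/D\rfloor$. Choose disjoint sets $J_1,\dots,J_D\subseteq[d-1]$ of size $q$, and put $u_k=q^{-1/2}\sum_{l\in J_k}v_l$.

Time consists of $B=DS$ blocks of $T'=\lfloor T/B\rfloor$ rounds. Leftover rounds repeat the last features. We identify a block number $b\in[B]$ with a pair $(k,s)\in[D]\times[S]$, in lexicographic order. The noise is standard Gaussian, and every arm ranks the agents as $1\succ2\succ\dots\succ N$.

There are two versions of the construction. Version I requires $B\le E$.

*Base instance.* Every agent has $\theta_i=v_0/2$. Arms $1,\dots,2N+E$ are *main* arms, and agent $i$ values them as follows.

- Arm $i$ has mean $1/4$. If $i<N$, arm $N$ has mean $1/4-2\Delta$.
- The other main arms are *low*. List them by index, except that in Version I arm $N+b$ is moved to the front during block $b$.
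- The first $N+1$ low arms have means $1/8,\ 1/8-2\Delta,\ \dots,\ 1/8-2N\Delta$. The rest have fixed decreasing means in $[1/16,\ 1/8-2(N+1)\Delta]$.

The *test arm* of an agent $i<N$ is arm $N$. The test arm of agent $N$ is its second low arm. A main arm with mean $\mu$ has feature $2\mu v_0$, except that in block $(k,s)$ the test arm has feature $2\mu v_0+\ell_su_k$.

Each main arm forms a group with $d-1$ *auxiliary* arms of its own, whose features are $\tau v_1,\dots,\tau v_{d-1}$. All features have norm less than 1.

*Alternative instances.* To *shift* agent $i$ at block $b=(k,s)$ is to set $\theta_i=v_0/2+(4\Delta/\ell_s)u_k$. This vector has norm at most 1.

- In Version I there is one alternative for each $i<N$ and each $b$, in which only agent $i$ is shifted.
- In Version II there is one alternative for each $b$, in which all agents are shifted.

An alternative has the base features up to the end of block $b$, and repeats the features of block $b$ afterwards.

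*Gaps and Assumption 1.* A shift raises the mean of the test arm by $4\Delta$ from block $b$ on, and by at most $\Delta$ before block $b$. The auxiliary means stay in $[0,4\Delta]$, below those of all main arms. Hence the gap is at least $\Delta$ in every instance. A shifted agent's ranking of the main arms is unchanged before block $b$, and its test arm moves up by one place from block $b$ on.

In Version I each block is one environment. Every agent tells these apart by its first low arm, which is among its top three. In Version II the base instance has one environment. An alternative has at most two, and they differ in the top two positions of every agent. Assumption 1 holds in all cases.

*Assumption 2.* Consider a group, with its main feature $x$ taken at any time. Let $\xi=\xi_0v_0+\xi'$ with $\xi'\perp v_0$. The first coordinate of $x$ is at least $1/8$ and its remaining part has norm at most $1/2$. So $|\xi_0|\le8|\langle x,\xi\rangle|+4\|\xi'\|$, and
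$$\|\xi\|^2\le81\big(\langle x,\xi\rangle^2+\|\xi'\|^2\big)\le\frac{81}{\tau^2}\big(\langle x,\xi\rangle^2+\tau^2\|\xi'\|^2\big).$$
The last bracket is the quadratic form of the group. Its smallest eigenvalue is therefore at least $\tau^2/81>\kappa$.

To break ties among the auxiliary arms, add small generic positive multiples of $v_0$ to their features, constant in time and common to all instances. This preserves the gap and both assumptions, and does not affect the argument below.

### D.2 Change of Measure

Fix an algorithm, and let $R$ be the largest expected regret of any agent in any of the constructed instances. We may assume $R\le\sqrt T$, since otherwise the theorem holds for large $T$.

In the base instance, let $n_{i,b}$ be the expected number of rounds of block $b$ in which agent $i$ holds its test arm. Let $n'_{i,k}$ be the expected total number of rounds in which it holds an auxiliary arm whose coordinate lies in $J_k$.

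Every agent's stable partner in the base instance is its favorite arm, so all regret terms are nonnegative. Agent $N$ loses at least $1/8$ whenever it does not hold arm $N$, and at most one other agent holds arm $N$ in a round. Any agent loses at least $1/8$ on an auxiliary arm. Hence
$$\sum_{i<N}\sum_bn_{i,b}\le8R,\qquad\sum_bn_{N,b}\le8R,\qquad\sum_kn'_{i,k}\le8R\quad\text{for each }i.\tag{8}$$

Compare the base instance with an alternative at $b=(k,s)$, on the history up to the end of block $b$. By the chain rule, the Kullback-Leibler divergence from the base law to the alternative law is at most the sum, over the shifted agents, of
$$I_{i,b}=8\Delta^2\Big(\sum_{s'\le s}16^{s'-s}\,n_{i,(k,s')}+\frac{\tau^2}{q\ell_s^2}\,n'_{i,k}\Big).$$
Summing the geometric series and using (8) gives
$$\sum_{i=1}^N\sum_{b=1}^BI_{i,b}\le140\,\Delta^2R\,\Big(1+\frac{N\tau^2}{q\ell_1^2}\Big).\tag{9}$$

Let $i$ be the shifted agent in Version I, and let $i=1$ in Version II. Let $F$ be the event that agent $i$ holds arm $N$ in at least half of the rounds of block $b$. By (8) and Markov's inequality,
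$$\mathbb P_{\rm base}(F)\le\frac{16R}{T'}\le\frac{R}{\Delta T'}.$$
In the alternative, agent $i$'s stable partner is its favorite arm in every round, so its regret terms are nonnegative. In block $b$ this partner is arm $N$, which leads by $2\Delta$. Therefore $\mathbb P_{\rm alt}(F^c)\le R/(\Delta T')$.

The Bretagnolle-Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). So each alternative has divergence at least $\log\frac{\Delta T'}{4R}$, which is at least $\frac13\log T$ for large $T$.

Put $\Psi=B/\big(1+N\tau^2/(q\ell_1^2)\big)$. Summing over the alternatives and comparing with (9) gives
$$R\ge\frac{(N-1)\Psi\log T}{420\,\Delta^2}\quad\text{(Version I)},\qquad R\ge\frac{\Psi\log T}{420\,\Delta^2}\quad\text{(Version II)}.\tag{10}$$

### D.3 Choice of Parameters

Let $B_0=E$ in Version I and $B_0=\infty$ in Version II. We choose $D$ and $S$ so that $B\le B_0$ and $\Psi\ge c\min\{B_0,\Gamma\}$.

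Put $\zeta=100/(N\tau^2)$, so that $\Gamma=d\log(1+\zeta)$. Take $D=\min\{B_0,d-1\}$. Then $Dq\ge(d-1)/2\ge d/4$.

If $\zeta\le400$, take $S=1$, so that $\ell_1=1/2\ge\tau$. Then
$$\Psi=\frac{D}{1+400/(\zeta q)}\ge\frac12\min\Big\{B_0,\ \frac d2,\ \frac{\zeta d}{1600}\Big\}.$$
This suffices because $\Gamma\le d\min\{\zeta,6\}$.

If $\zeta>400$, put $S_0=1+\lfloor\log_{16}(\zeta/400)\rfloor$, which is at least $c\log(1+\zeta)$. Take $S=\min\{S_0,\lfloor B_0/D\rfloor\}$. Then $\ell_1^2\ge100/\zeta=N\tau^2$, so $\ell_1\ge\tau$ and
$$\Psi\ge\frac{DS}2\ge\frac14\min\{B_0,\ dS_0\}.$$

By (10), the worse of the two versions gives regret at least $c\max\{N\min\{E,\Gamma\},\Gamma\}\log T/\Delta^2$. This maximum is at least half of $\min\{N\Gamma,\Gamma+EN\}$, which proves Theorem 5. ∎

### D.4 Proof of Corollary 6

Suppose first that $\kappa\le\Delta^2$, which includes the case $\kappa=0$. Since $N\Delta\le1$,
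$$\frac{d\Lambda}2\le d\log\Big(1+\frac1\Delta\Big)\le\Gamma\le d\Lambda .$$
Statement (i) follows from Theorems 3(a), 4 and 5. For these $\kappa$, statement (ii) follows from Theorems 3(a) and 5.

If $\kappa>\Delta^2$, then $1\le\chi\le\Delta^{-2}$ and $N\log(1+\chi/N)\ge\log2$. The coefficient of $\log T$ in Theorem 3(b) is therefore $O(N\Gamma/\Delta^2)$. When $E\ge\Gamma$, Theorem 5 gives the matching lower bound. ∎
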